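\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Universality in Equivariant Deep Learning:\\ A First-Order Proof for Order-Equivariant Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetry constraints are useful only if they leave a network expressive enough. For order-equivariant neural networks (OENNs), which include graph and sheaf models, Maruyama proved that every continuous equivariant map can be approximated on compact invariant sets. That proof rests on the Leshno--Lin--Pinkus--Schocken theorem, as does the shorter symmetrization argument of Yarotsky. In this paper, we give a proof of less than a page that assumes no approximation theorem for neural networks. We (i) show, with one integral and one first derivative, that a hidden layer can multiply by a difference of two activations, (ii) apply the Stone--Weierstrass theorem to these differences, and (iii) write a two-layer OENN as an average whose terms all converge to the target. The argument covers every continuous non-affine activation, which weakens the original non-polynomial hypothesis and is sharp among continuous activations. We illustrate the construction on graphs and sheaves. The appendix contains the proofs.
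\end{abstract}

\section{Introduction}
\label{sec:intro}

{\bf Motivation.}
Features on a graph or a cell complex are indexed by a poset, and a symmetry of the domain moves both the cells and the features that they carry. Maruyama~\cite{Maruyama26} introduced \emph{order-equivariant neural networks} (OENNs) for such data. The main result of that paper, its Theorem~3.3, is a universal approximation theorem (UAT): for a continuous non-polynomial activation, full OENNs are dense in the continuous equivariant maps on any compact invariant set. For a one-point poset and the trivial group, this says that multilayer perceptrons (MLPs) are dense. That special case holds all the analytic difficulty, so a simpler proof has to simplify it as well as the treatment of the group.

{\bf Background and context.}
The usual route to an equivariant UAT approximates the target by an MLP and then averages over the group~\cite{Yarotsky22,Ravanbakhsh20}. The first step is delegated to the theorem of Leshno et al.~\cite{Leshno93} on networks with one hidden layer. Its standard proof~\cite{Leshno93,Pinkus99} reduces to one variable by ridge functions, mollifies the activation, shows that non-polynomiality survives mollification, and takes derivatives of all orders to reach the Weierstrass theorem. The OENN theorem, however, places no bound on depth. We use this freedom to stop at the first derivative.

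{\bf Contributions.}
The paper contributes the following.
\begin{itemize}
\item[(1)] We give a first-order proof that MLPs are dense. The moving integral $\int_a^{a+h}\sigma$ has derivative $\sigma(a+h)-\sigma(a)$, however rough the continuous activation $\sigma$ is. The chain rule turns this difference into a multiplier, and Stone--Weierstrass applies directly.
\item[(2)] We reduce the equivariant part of the proof to one formula and a termwise limit. This gives the full OENN UAT for all finite groups and all fiber transports, with ``non-polynomial'' weakened to ``non-affine.''
\item[(3)] We recover the by-products of the original proof: one hidden layer suffices for non-polynomial activations, and pair-state local networks are universal. Neither is needed for the main theorem.
\end{itemize}

{\bf Relation to prior work.}
The architecture and the use of a broadcast followed by a pointwise layer are from~\cite{Maruyama26}. Table~\ref{tab:comparison} compares the two proofs. A second derivation in~\cite{Maruyama26} uses the categorical UAT of~\cite{Maruyama25} and needs a Lipschitz activation. The shortest earlier route that we know is Yarotsky's symmetrization~\cite[Proposition~2.2]{Yarotsky22}, followed by a realization of the average as a network, as Ravanbakhsh~\cite{Ravanbakhsh20} gives for permutation actions. Our last step uses Yarotsky's averaging principle, applied to the average already built into an OENN layer. We therefore need neither that realization nor the theorem of Leshno et al., which Yarotsky assumes.

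\begin{table}[ht]
\centering
\small
\caption{The proof in~\cite{Maruyama26}, including the approximation theorem it cites, and the present proof. Both ultimately use (Stone--)Weierstrass.}
\label{tab:comparison}
\begin{tabular}{@{}p{0.11\linewidth}p{0.48\linewidth}p{0.33\linewidth}@{}}
\toprule
Part & Earlier proof & Present proof\\
\midrule
Analysis & Tietze extension, ridge functions, mollifiers, non-polynomiality after mollification, derivatives of all orders & One integral and one first derivative\\[3pt]
Symmetry & Stabilizer equivariance, invariant inner products, a density lemma for each stabilizer, transport of the error bounds & Termwise limit in one finite sum\\
\bottomrule
\end{tabular}
\end{table}

It is known that a non-affine activation suffices at unbounded depth. The closest results are those of de~Leeuw and Katznelson~\cite{deLeeuw63} on functions operating on subspaces of $C(K)$, and of Kreinovich~\cite{Kreinovich91}, Gorban~\cite{Gorban98}, and Kidger and Lyons~\cite{Kidger20} on networks, under varying regularity assumptions. The proofs familiar to us extract the square function from a second derivative, after smoothing if necessary, and obtain products by polarization. We bypass the square. Monico's elementary proof~\cite{Monico24} treats only bounded increasing activations, so it does not yield the OENN theorem.

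Our ingredients are classical. The moving integral is Steklov's mean up to normalization. Integrating over a bias and differentiating in a weight both occur in~\cite{Leshno93}, and approximating the identity by a difference quotient occurs in~\cite[Lemma~4.1]{Kidger20}. What we offer is their combination into a shorter argument.

{\bf Organization.}
Section~\ref{sec:oenn} recalls the architecture. Section~\ref{sec:uat} states two lemmas, the main theorem, and its complements. Section~\ref{sec:examples} writes out the approximants for graphs and sheaves. Appendix~\ref{app:main} is the complete proof of the main theorem, and Appendix~\ref{app:complements} proves the complements.

\section{Order-Equivariant Neural Networks}
\label{sec:oenn}

\subsection{Posets, actions, and equivariant bundles}

The definitions in this section are those of~\cite{Maruyama26}. Fix a finite poset $P$ and an action of a finite group $G$ on it by order automorphisms. The stabilizer of $q\in P$ is denoted by $G_q$.

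\begin{definition}[Equivariant bundle]
An \emph{equivariant bundle} over $P$ is a sum $E=\bigoplus_{q\in P}E_q$ of finite-dimensional real vector spaces with linear isomorphisms $T^E_{g,q}:E_q\to E_{gq}$, called transports, such that $T^E_{\id,q}=\id$ and $T^E_{g\eta,q}=T^E_{g,\eta q}T^E_{\eta,q}$. The group acts linearly on $E$ by
\begin{equation}
\label{eq:action}
(gz)_{gq}:=T^E_{g,q}z_q .
\end{equation}
\end{definition}

\begin{definition}[Order-equivariant map]
For bundles $X,Y$ and a $G$-invariant set $K\subseteq X$, the space $C_G(K,Y)$ consists of the continuous maps $f:K\to Y$ with $f(gx)=gf(x)$ for all $g\in G$ and $x\in K$.
\end{definition}

\subsection{Reynolds blocks and OENN layers}

Fix an activation $\sigma:\R\to\R$. An \emph{MLP with $L\geq0$ hidden layers} is a map $A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0$, where the $A_i$ are affine, the widths are arbitrary, and $\sigma$ acts on each coordinate.

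\begin{definition}[Pointwise Reynolds layer]
Let $E,Y$ be bundles. Pick one site $q_0$ in each orbit of $P$ and an MLP $\Psi_{q_0}:E_{q_0}\to Y_{q_0}$. Its \emph{Reynolds block} is
\[
\psi_{q_0}(e):=\frac1{|G_{q_0}|}\sum_{\eta\in G_{q_0}}(T^Y_{\eta,q_0})^{-1}\Psi_{q_0}(T^E_{\eta,q_0}e).
\]
The associated \emph{pointwise Reynolds layer} $N:E\to Y$ is given at $q=\gamma q_0$ by
\[
(Nz)_q:=T^Y_{\gamma,q_0}\psi_{q_0}\bigl((T^E_{\gamma,q_0})^{-1}z_q\bigr).
\]
\end{definition}

Substituting $g=\gamma\eta^{-1}$ merges the two formulas into an average of $|G_{q_0}|$ terms:
\begin{equation}
\label{eq:coset}
(Nz)_q=\frac1{|G_{q_0}|}\sum_{g:\,gq_0=q}T^Y_{g,q_0}\Psi_{q_0}\bigl((T^E_{g,q_0})^{-1}z_q\bigr).
\end{equation}
Here $\gamma$ has disappeared, so $N$ is well defined. Replacing $(q,z,g)$ by $(\tau q,\tau z,\tau g)$ applies $T^Y_{\tau,q}$ to each term, so $N$ is equivariant.

\begin{definition}[OENN]
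An \emph{orbital affine layer} is an equivariant affine map between bundles. A \emph{full OENN} is built from finitely many orbital affine layers and pointwise Reynolds layers by composition and parallel concatenation. The full OENNs from $X$ to $Y$ form the class $\mathrm{OENN}^{\mathrm{full}}_\sigma(X,Y)$.
\end{definition}

Hidden bundles over auxiliary $G$-sets are also permitted in~\cite{Maruyama26}. Our main proof uses neither these nor concatenation of OENNs. Its only orbital affine layer is the \emph{broadcast}
\[
B:X\to\widetilde X,\qquad (Bx)_q:=x,
\]
where $\widetilde X$ has fiber $X$ at every site and transports $T^{\widetilde X}_{g,q}x=gx$. It is equivariant because $gBx$ and $B(gx)$ both equal $gx$ at every site.

\section{Equivariant Universal Approximation}
\label{sec:uat}

In this section $X$ and $Y$ are equivariant bundles over $P$, the set $K\subset X$ is compact and $G$-invariant, and $Y$ carries any norm. We give $C(K)=C(K,\R)$ the uniform norm, abbreviate $\phi\circ u$ to $\phi(u)$, and put
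\[
(\Delta_h\phi)(a):=\phi(a+h)-\phi(a).
\]
The only result we use beyond elementary analysis is the Stone--Weierstrass theorem~\cite[Theorem~7.32]{Rudin76}: \emph{a subalgebra of $C(K)$ that contains the constants and separates the points of $K$ is dense in $C(K)$.}

\subsection{Preparatory lemmas}
\label{subsec:lemmas}

\begin{lemma}[Multiplication by a difference]
\label{lem:multiply}
Let $S\subseteq C(K)$ be a closed linear subspace, let $\phi:\R\to\R$ be continuous, and let $u,v\in C(K)$. If $\phi(u+tv+s)\in S$ for all $s,t\in\R$, then
\[
v\cdot(\Delta_h\phi)(u)\in S\qquad(h\in\R).
\]
\end{lemma}

{\bf Intuition.}
Perturbing the input $u$ of a differentiable neuron in the direction $v$ produces the product $v\,\phi'(u)$. Integrating the neuron over its bias makes it differentiable and replaces $\phi'$ by $\Delta_h\phi$. We do not need to know which function $\Delta_h\phi$ is. Once it is nonconstant, the multipliers $(\Delta_h\phi)(u)$ with $u$ affine separate points.

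\begin{lemma}[Density of MLPs]
\label{lem:density}
If $\sigma$ is continuous and not affine, then every continuous map $K\to Y$ is a uniform limit on $K$ of MLPs $X\to Y$.
\end{lemma}

\subsection{Full universal approximation}
\label{subsec:full}

A non-polynomial function is not affine, so the following statement contains~\cite[Theorem~3.3]{Maruyama26}.

\begin{theorem}[Full OENN UAT]
\label{thm:main}
Let $\sigma:\R\to\R$ be continuous and not affine. Given $f\in C_G(K,Y)$ and $\varepsilon>0$, there is a pointwise Reynolds layer $N:\widetilde X\to Y$ with
\[
\sup_{x\in K}\|N(Bx)-f(x)\|<\varepsilon.
\]
In particular, $\mathrm{OENN}^{\mathrm{full}}_\sigma(X,Y)$ is dense in $C_G(K,Y)$.
\end{theorem}

Affine activations must be excluded. They make every OENN affine, and then $x^2$ on $[-1,1]$ cannot be approximated, even with one site and the trivial group.

Like the original statement, Theorem~\ref{thm:main} does not bound the depth of the MLPs inside $N$. Under the original hypothesis, iterating Lemma~\ref{lem:multiply} also gives the depth that one would get by citing~\cite{Leshno93}.

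\begin{proposition}[One hidden layer]
\label{prop:shallow}
If $\sigma$ is continuous and non-polynomial, then the MLPs defining $N$ in Theorem~\ref{thm:main} can be chosen with one hidden layer.
\end{proposition}

\subsection{Pair-state local universality}

Let $R\subseteq P\times P$ be $G$-invariant and contain the diagonal. Its communication graph has an edge $p\to q$ for each $(q,p)\in R$. A \emph{pair-state $R$-local} OENN keeps, at every site $q$, a slot $z_{q,p}$ for each source $p$. In a \emph{propagation layer}, which is equivariant and affine, the slot $(q,p)$ reads only the slots $(r,p)$ with $(q,r)\in R$. Pointwise Reynolds layers and equivariant affine maps within sites are also available.

\begin{corollary}[Pair-state local UAT]
\label{cor:local}
Suppose that the communication graph is strongly connected with directed diameter $D$, and that $\sigma$ is continuous and not affine. Then pair-state $R$-local OENNs with $D$ propagation layers are dense in $C_G(K,Y)$. Fewer than $D$ do not suffice in general.
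\end{corollary}

For non-polynomial $\sigma$ this is part of~\cite[Theorem~3.5]{Maruyama26}. The deduction from the full UAT is Maruyama's, and we include it for completeness.

\section{Examples: Graphs and Sheaves}
\label{sec:examples}

\subsection{Cycles}

Take the face-poset of the cycle on $\Z_n$, $n\geq3$, with scalar vertex fibers, identity transports, and zero edge fibers. Let $\Psi_0:\R^n\to\R$ be the MLP at vertex $0$. Exactly one rotation sends $0$ to $i$, so for the rotation group \eqref{eq:coset} reads $N(Bx)_i=\Psi_0((x_{i+j})_j)$. The dihedral group adds one reflection, which gives
\[
N(Bx)_i=\tfrac12\bigl[\Psi_0((x_{i+j})_j)+\Psi_0((x_{i-j})_j)\bigr].
\]

\subsection{Cellular sheaves}

When a finite group action lifts to a cellular sheaf on a finite regular complex, the stalks form an equivariant bundle over the face-poset. Theorem~\ref{thm:main} then applies whatever the restriction maps are. Nontrivial stabilizer actions need no separate treatment. For example, take a single edge $e$ with scalar inputs at its endpoints $a,b$, and let the flip act by $-1$ on a scalar output at $e$. Then \eqref{eq:coset} gives
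\[
N(Bx)_e=\tfrac12\bigl[\Psi_e(x_a,x_b)-\Psi_e(x_b,x_a)\bigr].
\]

\section{Conclusion}

We have derived the full OENN UAT from Stone--Weierstrass and two observations. A hidden layer can approximately multiply by a difference of activations, and a broadcast followed by a Reynolds layer averages conjugates of an MLP. The first replaces the classical UAT, and the second replaces the stabilizer-by-stabilizer approximation. The proof also shows that a continuous activation makes full OENNs universal on all domains exactly when it is not affine.

\section*{Impact Statement}

This work simplifies the proof of a mathematical theorem. It introduces no data or deployed system, and we foresee no direct societal effects.

\appendix

\section{Proofs}

\subsection{Proofs for the full UAT}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:multiply}]
Put $\Phi(a):=\int_a^{a+h}\phi(s)\,ds$, so that $\Phi'=\Delta_h\phi$. For fixed $t$, the Riemann sums
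\[
\frac hm\sum_{j=1}^m\phi\Bigl(u+tv+\frac{jh}m\Bigr)
\]
lie in $S$. They converge to $\Phi(u+tv)$ uniformly on $K$, because $\phi$ is uniformly continuous on bounded intervals. Hence, for $t\neq0$, the space $S$ contains
\[
\frac{\Phi(u+tv)-\Phi(u)}{t}=v\int_0^1(\Delta_h\phi)(u+rtv)\,dr .
\]
By the same uniform continuity, this tends uniformly to $v\cdot(\Delta_h\phi)(u)$ as $t\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Choose $h$ such that $d:=\Delta_h\sigma$ is nonconstant. If there were no such $h$, then $\sigma-\sigma(0)$ would be additive and continuous, hence linear.

Let $S_L$ be the closure in $C(K)$ of the scalar MLPs with exactly $L$ hidden layers. It contains the constants, and it is a linear space because MLPs of equal depth can be run side by side. Uniform continuity of $\sigma$ on bounded intervals gives $\sigma(S_L)\subseteq S_{L+1}$. Lemma~\ref{lem:multiply} therefore yields
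\begin{equation}
\label{eq:gate}
v\cdot d(u)\in S_{L+1}\qquad(u,v\in S_L).
\end{equation}
Taking for $u$ a constant with $d(u)\neq0$ shows that $S_L\subseteq S_{L+1}$.

Thus $\bigcup_LS_L$ is a linear space containing $1$, and by \eqref{eq:gate} it is stable under multiplication by $d(u)$ for every affine $u$. So it contains the unital algebra generated by these functions $d(u)$. They separate points, since $d$ is nonconstant and an affine $u$ can take any two values at two distinct points. By Stone--Weierstrass, $\bigcup_LS_L$ is dense in $C(K)$.

For a map into $Y$, approximate its finitely many coordinates in a common $S_L$ and run the resulting MLPs side by side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:density}, there are MLPs $\Psi^n:X\to Y$ converging to $f$ uniformly on $K$. Let $N_n:\widetilde X\to Y$ be the pointwise Reynolds layer whose MLP at each representative $q_0$ is the component $\Psi^n(\cdot)_{q_0}$. For $q$ in the orbit of $q_0$, equations \eqref{eq:coset} and \eqref{eq:action} give
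\[
N_n(Bx)_q=\frac1{|G_{q_0}|}\sum_{g:\,gq_0=q}\bigl(g\,\Psi^n(g^{-1}x)\bigr)_q .
\]
Since $g^{-1}K=K$ and $g$ acts linearly on $Y$, each of the $|G_{q_0}|$ terms converges uniformly on $K$ to $\bigl(gf(g^{-1}x)\bigr)_q=f(x)_q$. Hence $N_n\circ B\to f$ uniformly on $K$.
\end{proof}

\subsection{Proofs for the complements}
\label{app:complements}

\begin{proof}[Proof of Proposition~\ref{prop:shallow}]
It suffices to show that $S_1=C(K)$, since the MLPs $\Psi^n$ above can then be taken with one hidden layer. Fix $h$. We claim that
\begin{equation}
\label{eq:iterate}
w\cdot(\Delta_h^k\sigma)(u)\in S_1
\end{equation}
whenever $u$ is affine and $w$ is a product of $k$ affine functions. For $k=0$ this says $\sigma(u)\in S_1$. To adjoin an affine factor $v$ to $w$, apply Lemma~\ref{lem:multiply} to $\phi=\Delta_h^k\sigma$ and the closed subspace $\{z\in C(K):wz\in S_1\}$. Its hypothesis holds by induction, because $u+tv+s$ is affine.

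For each $k\geq1$ there are $h,b\in\R$ with $(\Delta_h^k\sigma)(b)\neq0$. This fact goes back to Fr\'echet~\cite{Frechet09}, and here is a proof. Otherwise $\Delta_{1/m}^k\sigma=0$ for all $m\geq1$, so on each lattice $\frac1m\Z$ the function $\sigma$ agrees with a polynomial of degree less than $k$. These polynomials agree on $\Z$ and hence coincide. By continuity $\sigma$ would be a polynomial.

Taking this $h$ and the constant $u=b$ in \eqref{eq:iterate} gives $w\in S_1$. So $S_1$ contains all polynomials, and Stone--Weierstrass gives $S_1=C(K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Give the slot $(q,p)$ the fiber $X_p$ and the transports $T^X_{g,p}$. Start from $z_{p,p}=x_p$, with all other slots zero, and apply $D$ times the equivariant propagation layer
\[
z_{q,p}\longleftarrow\sum_{r:\,(q,r)\in R}z_{r,p}.
\]
The result is $z_{q,p}=a_{q,p}x_p$, where $a_{q,p}$ counts the walks of length $D$ from $p$ to $q$. This count is positive because every site has a loop and the diameter is $D$. Also $a_{gq,gp}=a_{q,p}$, because $R$ is $G$-invariant. Dividing by $a_{q,p}$ and collecting the slots at $q$ is therefore an equivariant map within sites, and it outputs $Bx$. The layer $N$ of Theorem~\ref{thm:main} needs no further communication, which proves density.

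For sharpness, take trivial $G$, scalar fibers, $K=[0,1]^P$, and sites $p,q$ such that the distance from $p$ to $q$ is $D$. Each propagation layer moves information along at most one edge. With fewer than $D$ of them, the output at $q$ does not depend on $x_p$. Its uniform distance from the target $x\mapsto x_p$ is then at least $1/2$.
\end{proof}

\end{document}
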